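# Random Under-Execution: The Exact Price of User Shill-Proofness in Parallel Gas Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that executes in parallel would like the total gas of a block to track its makespan. Wadhwa, Yaish, Zhang and Nayak showed that this goal invites *shill attacks*, in which users or schedulers add fake transactions. We ask how much accuracy must be given up to stop both attacks.

Suppose that a user has one real transaction, and that a shill which under-executes pays a fraction $\alpha\in(0,1]$ of its fee. We give a gas mechanism under which no such user gains from shills and no scheduler can raise the total gas of honest transactions. For every monotone makespan function, its worst-case overcharge is at most $1+1/\alpha$ times the best achievable against the scheduler alone.

This factor cannot be improved. Under fluid (freely preemptive) execution, the optimal overcharge tends to exactly $1+1/\alpha$ as the number of cores grows, and so to $2$ when shills pay in full. Under atomic execution with at most $d$ objects per transaction, we obtain overcharge at most $1+d(1+1/\alpha)$ on any number of cores.

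## 1 Introduction

On a serial chain, charging each transaction its running time also charges each block its running time. On $n$ cores, the same rule can overstate the running time of a block, its *makespan*, by a factor of $n$. Acilan et al. [1] therefore introduced gas computation mechanisms (GCMs), in which a transaction's gas may depend on the rest of the block. They call a GCM *efficient* if total gas equals the makespan.

Wadhwa et al. [17] showed that this dependence can be exploited. A user can add shills to make her real transaction cheaper, and a scheduler can add shills to make honest transactions more expensive. They proved that scheduler shill-proofness rules out efficiency for atomic transactions on finitely many cores. They also proved that if under-executing shills are free, then stopping both attacks forces each fee to ignore the rest of the block.

These results do not say whether the loss is a small constant or the whole benefit of parallelism. We ask: *if a shill must pay an $\alpha$ fraction of its fee, how closely can shill-proof gas track the makespan?*

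We measure accuracy by the *overcharge*: the least $D$ such that every block is charged between one and $D$ times its makespan.

**Random Under-Execution.** Our mechanism imagines that every transaction runs for an independent random fraction of its length. It charges a transaction in proportion to the expected delay caused by restoring that transaction to full length. Since the charge is an expectation, the GCM is deterministic.

Our running example shows why randomness helps. Dana's transaction holds object $o_1$ for time $1$, and a stranger's transaction holds $o_2$ for time $1-\delta$. Charging only the busiest object is efficient here, and it gives the scheduler nothing to gain. However, Dana can add a shill of length $2\delta$ on $o_2$. The bottleneck moves, and her bill falls from $1$ to $2\delta$. With random lengths, a small shill moves the bottleneck only with small probability.

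**A Matching Impossibility.** No GCM improves on our factor $1+1/\alpha$ when cores are plentiful. The proof assumes no symmetry, continuity or monotonicity of the GCM.

**Contributions.** For $\alpha\in(0,1]$ and users with one real transaction, as in [17], we prove the following.

1. Random under-execution is user and scheduler shill-proof (Theorem 1). For every monotone makespan function, adding user shill-proofness to scheduler shill-proofness multiplies the optimal overcharge by at most $1+1/\alpha$ (Theorem 2).
2. For fluid execution on $n$ cores, the optimal overcharge is at most $n(1+\alpha)/(1+\alpha n)$, and at least $1/e$ times this value (Theorem 3).
3. For atomic execution with at most $d$ objects per transaction, it is at most $1+d(1+1/\alpha)$ (Theorem 4).
4. In both execution models, every overcharge below $1+1/\alpha$ is impossible for large $n$ (Theorem 5). Hence the factor in Theorem 2 is optimal.

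The upper bounds extend to users with $k$ real transactions, with $\alpha/k$ in place of $\alpha$.

**Outline.** Section 2 reviews related work and Section 3 gives the model. Section 4 presents the mechanism, and Section 5 applies it to several execution models. Section 6 proves the impossibility. Section 7 discusses extensions and limitations.

## 2 Related Work

**Gas for Parallel Execution.** The GCM framework is due to Acilan et al. [1]. The two shill-proofness notions and the risk parameter $\alpha$ are due to Wadhwa et al. [17], who attack the Shapley and time-proportional GCMs of [1]. The object-weighted mechanism of [17] avoids attacks within a block by ignoring that block's other transactions. Every such mechanism has overcharge at least $n$, because each of $n$ conflict-free unit transactions must then pay at least $1$. We know of no earlier GCM with both properties and overcharge below $n$.

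**Cost Sharing.** Scheduler shill-proofness places the gas vector in an approximate core of the makespan game. The link between cores and fractional covers that we use in Theorem 2 is classical [16, 6]. Strong monotonicity requirements are known to conflict with the core and with budget balance [18, 8]. Mazorra and Della Penna [14] study false names in cost sharing for excludable goods, where agents submit bids.

**Smoothing.** Our charges are gradient prices of a homogeneous cost, that is, Aumann–Shapley prices [4]. Our noise is exponential on a logarithmic scale, and stabilizing an optimizer with exponential noise is familiar from Kalai and Vempala [9]. Kesselheim, Molinaro and Singla approximate norms by functions with stable gradients [10], and use multiplicative noise to make norms differentiable [11]. Kumabe and Yoshida [12] obtain Lipschitz approximate-core allocations for matching and spanning tree games. What is new here is a noise distribution that bounds a user's saving by her shills' own bill, and a proof that the resulting factor is optimal.

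## 3 Model

**Transactions.** As in [1] and the shill analysis of [17], a transaction $i\simeq(t_i,O_i)$ has a length $t_i>0$ and locks a finite nonempty set $O_i$ of objects. There are infinitely many objects, and infinitely many transactions for each pair $(t,O)$. Two transactions *conflict* if they share an object. A *block* is a finite set of transactions.

**Makespan.** A makespan function $v$ is positive on nonempty blocks and has $v(\emptyset)=0$. It is *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$. We use two monotone examples on $n$ cores.

- The *atomic* makespan $v_n^{\mathrm{at}}(T)$ is the length of the shortest non-preemptive schedule in which conflicting transactions never overlap.
- The *fluid* makespan $v_n^{\mathrm{fl}}(T)$ is the idealization in which a transaction may be paused at any time, releasing its locks. It is the minimum of $\sum_I\lambda_I$ subject to $\lambda\ge0$ and $\sum_{I\ni i}\lambda_I\ge t_i$ for all $i\in T$. Here $I$ ranges over conflict-free subsets of $T$ of size at most $n$.

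**Gas.** A GCM assigns $\mathsf{gas}_T(i)\ge0$ to each $i\in T$. We write $\mathsf{gas}_T(S)=\sum_{i\in S}\mathsf{gas}_T(i)$ and $G(T)=\mathsf{gas}_T(T)$.

**Definition 1 (Overcharge).** A GCM has overcharge at most $D$ if $v(T)\le G(T)\le D\,v(T)$ for every block $T$.

Efficiency is the case $D=1$.

### 3.1 Adversarial Model

Gas has a common price, so we identify a transaction's gas with its attainable fee. Under the generalized risk division of [17], a shill that under-executes still pays a fraction $\alpha$ of that fee. Real transactions pay in full. Below, $T$ and $T'$ are arbitrary disjoint blocks, and $T'$ is the set of shills.

**Definition 2 (User Shill-Proofness [17]).** A GCM is *$\alpha$-user shill-proof* if for all $T,T'$ and $i\in T$,
$$\mathsf{gas}_T(i)\le \mathsf{gas}_{T\cup T'}(i)+\alpha\,\mathsf{gas}_{T\cup T'}(T').$$

The case $\alpha=1$ is the gas-based definition of [17].

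**Definition 3 (Scheduler Shill-Proofness [17]).** A GCM is *scheduler shill-proof* if $\mathsf{gas}_{T\cup T'}(T)\le G(T)$ for all $T,T'$. Equivalently,
$$G(T\cup T')-G(T)\le \mathsf{gas}_{T\cup T'}(T').\tag{1}$$

This condition bounds the total paid by honest transactions. It therefore makes scheduler shills unprofitable for every $\alpha$ and every rate of fee burning.

Let $\rho(v)$ be the infimum of the overcharge over scheduler shill-proof GCMs. Let $D_\alpha(v)$ be the infimum over those that are also $\alpha$-user shill-proof.

## 4 The Random Under-Execution GCM

The mechanism needs a notion of running time for partly executed blocks.

**Definition 4 (Load Function).** A *load function* $\varphi$ maps finitely supported nonnegative vectors, indexed by transactions, to nonnegative reals. It is nondecreasing and subadditive, and $\varphi(sx)=s\varphi(x)$ for $s\ge0$.

We read $x_i$ as the executed fraction of transaction $i$. The indicator vector $\mathbf 1_T$ represents the full execution of $T$.

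**Definition 5 (RU-GCM).** Fix a load function $\varphi$ and $a>0$. Let the variables $\xi_i\in[0,1]$ be independent, with $\Pr[\xi_i\le s]=s^a$. Let $\xi_T$ have coordinates $\xi_i$ on $T$ and $0$ elsewhere. Let $\xi_T^{\,i}$ be $\xi_T$ with coordinate $i$ reset to $1$. The *Random Under-Execution GCM* charges
$$\mathsf{gas}_T(i)=(1+a)\,\mathbb E\big[\varphi(\xi_T^{\,i})-\varphi(\xi_T)\big].$$

For $a=1$, the fractions are uniform. Put $c=1+1/a$, so that $\mathbb E\,\xi_i=1/c$. We first show that these charges are marginal prices.

**Lemma 1 (Marginal Prices).** *Under the RU-GCM,*
$$\mathsf{gas}_T(i)=c\,\mathbb E[\xi_i\,\partial_i\varphi(\xi_T)]\qquad\text{and}\qquad G(T)=c\,\mathbb E\,\varphi(\xi_T).$$

*Proof.* On vectors supported on $T$, the function $\varphi$ is convex. It is also Lipschitz, since $0\le\varphi(x+s\mathbf 1_{\{i\}})-\varphi(x)\le s\varphi(\mathbf 1_{\{i\}})$. As $\xi_T$ has a density, $\varphi$ is almost surely differentiable at $\xi_T$.

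Fix all coordinates except $i$, and let $h(s)$ be the value of $\varphi$ when coordinate $i$ equals $s$. Integration by parts gives
$$\mathbb E[\xi_ih'(\xi_i)]=a\int_0^1s^ah'(s)\,ds=a\big(h(1)-\mathbb E\,h(\xi_i)\big).$$
Averaging over the other coordinates and using $ca=1+a$ proves the first identity. The second follows from Euler's identity $\sum_ix_i\partial_i\varphi(x)=\varphi(x)$. ∎

**Theorem 1 (Shill-Proofness of the RU-GCM).** *The RU-GCM is scheduler shill-proof and $a$-user shill-proof. For every block $T$,*
$$\varphi(\mathbf 1_T)\le G(T)\le(1+1/a)\,\varphi(\mathbf 1_T).$$

*Proof.* We use $G(T)=c\,\mathbb E\varphi(\xi_T)$. The lower bound is Jensen's inequality, and the upper bound follows from $\xi_T\le\mathbf 1_T$. Now let $U=T\cup T'$.

**Scheduler shills.** By convexity, almost surely
$$\varphi(\xi_U)-\varphi(\xi_T)\le\sum_{j\in T'}\xi_j\,\partial_j\varphi(\xi_U).$$
Taking expectations and multiplying by $c$ gives (1).

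**User shills.** Definition 5 and Lemma 1 give
$$\mathsf{gas}_T(i)+a\,G(T)=(1+a)\,\mathbb E\,\varphi(\xi_T^{\,i}).$$
The right side cannot decrease when transactions are added. Together with (1), this yields
$$\mathsf{gas}_T(i)-\mathsf{gas}_U(i)\le a\big(G(U)-G(T)\big)\le a\,\mathsf{gas}_U(T').\tag{2}$$
∎

**Remark 1 (Several Real Transactions).** Take $a=\alpha/k$ and sum (2) over a set $S\subseteq T$ with $|S|\le k$. This gives $\mathsf{gas}_T(S)\le\mathsf{gas}_U(S)+\alpha\,\mathsf{gas}_U(T')$. Thus each upper bound in Section 5 covers users with $k$ real transactions once $\alpha$ is replaced by $\alpha/k$.

**Example 1 (Running Example: Dana's Shill).** Let $a=1$, and let $\varphi$ be the load of the busiest object. If $Y$ is the random load of $o_2$, Dana pays
$$2\,\mathbb E[\xi_1\mathbf 1\{\xi_1>Y\}]=1-\mathbb E[\min(Y,1)^2].$$
Without the shill, this is $1-(1-\delta)^2/3\approx2/3$. The shill lowers her charge by $\delta+O(\delta^2)$ and is itself charged $\delta+O(\delta^2)$. By (2), the saving never exceeds the cost.

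## 5 Overcharge Across Execution Models

It remains to choose a load function that matches the makespan.

### 5.1 Monotone Schedulers

**Theorem 2 (Price of User Shill-Proofness).** *For every monotone makespan function $v$ and every $\alpha\in(0,1]$,*
$$\rho(v)\le D_\alpha(v)\le(1+1/\alpha)\,\rho(v).$$

*Proof.* The first inequality is immediate. For the second, assume $\rho(v)<\infty$ and define the fractional cover cost
$$u(x)=\min\Big\{\sum_{S\subseteq\operatorname{supp}x}\lambda_Sv(S)\;:\;\lambda\ge0,\ \sum_{S\ni i}\lambda_S\ge x_i\text{ for all }i\Big\}.$$
Covers can be scaled and added. Since $v$ is monotone, they can also be restricted to a smaller support at no extra cost. So $u$ is a load function, and $u(\mathbf 1_T)\le v(T)$.

Take a scheduler shill-proof GCM with overcharge at most $D$, and an optimal cover $\lambda$ of $\mathbf 1_T$. Then
$$v(T)\le G(T)\le\sum_S\lambda_S\,\mathsf{gas}_T(S)\le\sum_S\lambda_SG(S)\le D\,u(\mathbf 1_T).\tag{3}$$
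Hence $\varphi=\rho(v)\,u$ satisfies $v(T)\le\varphi(\mathbf 1_T)\le\rho(v)v(T)$. Apply Theorem 1 with $a=\alpha$. ∎

### 5.2 Fluid Execution

Define
$$A_n(\alpha)=\frac{n(1+\alpha)}{1+\alpha n}.$$
This is Amdahl's formula [2] with serial fraction $\alpha/(1+\alpha)$. It is at most $\min\{n,1+1/\alpha\}$, and it tends to $n$ as $\alpha\to0$.

**Theorem 3 (Fluid Execution).** *For all $n\ge1$ and $\alpha\in(0,1]$, we have $\rho(v_n^{\mathrm{fl}})=1$ and*
$$A_n(\alpha)/e\le D_\alpha(v_n^{\mathrm{fl}})\le A_n(\alpha).$$
*The lower bound holds even without scheduler shill-proofness.*

*Proof.* **Upper bound.** Let $\varphi(x)$ be the fluid makespan with lengths $x_it_i$. This is a load function with $\varphi(\mathbf 1_T)=v_n^{\mathrm{fl}}(T)$. Letting $a\to\infty$ in Theorem 1 gives $\rho(v_n^{\mathrm{fl}})=1$.

Now set $a=\alpha$, and let $\lambda$ be an optimal schedule of $T$. Running each set $I$ for time $\lambda_I\max_{i\in I}\xi_i$ is feasible for $\xi_T$. The maximum of at most $n$ of the $\xi_i$ has mean at most $\alpha n/(1+\alpha n)$. Lemma 1 then gives $G(T)\le A_n(\alpha)\,v_n^{\mathrm{fl}}(T)$.

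**Lower bound.** Fix $n$ conflict-free unit transactions. Let $g_m$ be the expected gas of a uniformly random member of a uniformly random $m$-subset. Then $g_1\ge1$, and averaging Definition 2 over single shills gives $g_m\le(1+\alpha)g_{m+1}$. Each subset has makespan $1$, so the overcharge is at least $m(1+\alpha)^{1-m}$ for every $m\le n$.

If $n\le1+1/\alpha$, then $m=n$ gives at least $n/e$. Otherwise, take an integer $m\in[1/\alpha,1+1/\alpha]$. The function $x(1+\alpha)^{1-x}$ is log-concave. At both ends of this interval it equals $(1+1/\alpha)(1+\alpha)^{-1/\alpha}$, which is at least $(1+1/\alpha)/e$. ∎

### 5.3 Atomic Execution

**Theorem 4 (Atomic Execution).** *Let $v=v_n^{\mathrm{at}}$ and $\alpha\in(0,1]$. There is a scheduler shill-proof and $\alpha$-user shill-proof GCM with overcharge at most*

1. *$1+d(1+1/\alpha)$, if every transaction locks at most $d$ objects;*
2. *$(1+1/\alpha)(1+\ln N)$, if every block has at most $N$ transactions.*

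*Proof.* For part 1, let $P(x)=\sum_ix_it_i/n$ and $\Lambda(x)=\max_o\sum_{i:\,o\in O_i}x_it_i$. Both $P(\mathbf 1_T)$ and $\Lambda(\mathbf 1_T)$ are at most $v(T)$. Take $\varphi=P+d\Lambda$ and $a=\alpha$.

We use the usual list-scheduling argument [7]. Start a waiting transaction whenever a core and all of its objects are free, and let $j$ finish last. Until $j$ finishes, either all cores are busy or some object of $j$ is locked. Hence $v(T)\le\varphi(\mathbf 1_T)\le G(T)$. Since $P$ is linear, Lemma 1 gives $G(T)\le P(\mathbf 1_T)+cd\,\Lambda(\mathbf 1_T)\le(1+cd)\,v(T)$.

For part 2, a set cover instance on at most $N$ elements has an integral cover costing at most $1+\ln N$ times its fractional optimum [5]. Since $v$ is monotone and subadditive, $v(T)\le(1+\ln N)\,u(\mathbf 1_T)$. Apply Theorem 1 to $\varphi=(1+\ln N)u$ with $a=\alpha$. ∎

**Remark 2.** With $n\ge N$ cores, scheduler shill-proofness alone forces the logarithm in part 2. Index $N=\binom{3s}{s}$ unit transactions by the $s$-subsets of a $3s$-element set, and let disjoint subsets conflict. The subsets containing a given point are conflict-free. Giving each of these $3s$ families weight $1/s$ shows $u(\mathbf 1_T)\le3$. The conflict graph has chromatic number $s+2$ [13]. Rounding start times down turns a schedule into a proper coloring, so $v(T)\ge s+2$. By (3), the overcharge is at least $(s+2)/3=\Omega(\log N)$.

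## 6 A Matching Impossibility

The hard blocks are easy to schedule. For vertex-weighted graphs $H$ and $H'$, write $H\parallel H'$ for their disjoint union. Write $H\vee H'$ for the disjoint union with all edges between $H$ and $H'$ added. A *pattern* is a graph built by these two operations from single vertices with positive integer lengths. Up to isomorphism there are countably many patterns, and nonempty induced subgraphs of patterns are patterns.

A block is *series-parallel* if its conflict graph is a pattern. Its *critical path* $\mathrm{cp}$ is the largest total length of a clique. This quantity adds under $\vee$ and takes the maximum under $\parallel$. With one core per transaction, we can run $\vee$-parts consecutively and $\parallel$-parts side by side. So on series-parallel blocks of at most $n$ transactions,
$$v_n^{\mathrm{at}}=v_n^{\mathrm{fl}}=\mathrm{cp}.\tag{4}$$

**Theorem 5 (Optimality).** *Let $\alpha\in(0,1]$ and $D<1+1/\alpha$. There is an $N$ such that no scheduler shill-proof and $\alpha$-user shill-proof GCM satisfies $\mathrm{cp}(T)\le G(T)\le D\,\mathrm{cp}(T)$ on all series-parallel blocks of at most $N$ transactions.*

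Combining Theorems 3 and 5 with (4) gives the exact price.

**Corollary 1.** *For every $\alpha\in(0,1]$,*
$$\lim_{n\to\infty}D_\alpha(v_n^{\mathrm{fl}})=1+\frac1\alpha\qquad\text{and}\qquad\liminf_{n\to\infty}D_\alpha(v_n^{\mathrm{at}})\ge1+\frac1\alpha.$$
*Since $\rho(v_n^{\mathrm{fl}})=1$, the factor in Theorem 2 cannot be lowered.*

The proof of Theorem 5 has three steps. We make the GCM anonymous, then make it well behaved under $\vee$ and $\parallel$, and finally attack it with copies of its own most overcharged block.

### 6.1 Removing Names

A *rule* $f$ assigns $f_H(i)\ge0$ to each vertex of each pattern, invariantly under isomorphisms (including automorphisms). As before, $f_H(A)$ is the sum over $A$ and $G(H)=f_H(H)$. We identify a vertex set $A\subseteq H$ with the pattern it induces. Consider the conditions

- **(S)** $f_H(A)\le G(A)$ for $A\subseteq H$;
- **(U)** $f_A(i)\le f_H(i)+\alpha f_H(H\setminus A)$ for $i\in A\subseteq H$;
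- **(B)** $\mathrm{cp}(H)\le G(H)\le D\,\mathrm{cp}(H)$.

A *$D$-rule* is a rule that satisfies all three.

**Lemma 2 (Anonymity).** *If for every $N$ some GCM has the properties listed in Theorem 5, then a $D$-rule exists.*

*Proof.* Fix $N$, a pool of $N^2$ objects, and one transaction for each pair $(t,O)$. Let $H$ have at most $N$ vertices. Create one label for each edge, shared by its endpoints. Add private labels until each vertex has exactly $N$ labels. Then map the labels into the pool by a uniformly random injection.

Every vertex has a private label, so we obtain a random block of distinct transactions with conflict graph $H$. Let $f^N_H(i)$ be the expected gas of vertex $i$. This is invariant under isomorphisms.

When we restrict to $A\subseteq H$, the labels of edges leaving $A$ become private. The restricted block therefore has the same distribution as the block built for $A$. Taking expectations gives (S), (U) and (B) for patterns with at most $N$ vertices. Each $f^N_H(i)$ lies in $[0,D\,\mathrm{cp}(H)]$, so a diagonal subsequence converges to a $D$-rule. ∎

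### 6.2 Regularizing the Rule

Conditions (S) and (U) allow total gas to fall when transactions are added. The next lemma removes the cases of this behavior that would obstruct our attack.

The idea is to place a pattern in series with a long random background, where (S) forces it to pay its marginal cost. This resembles the convergence of cores under replication [15]. Averaging over a reservoir of extra tasks also appears in lower bounds for truthful scheduling [3].

**Lemma 3 (Regularity).** *If a $D$-rule exists, then some $D$-rule satisfies, for all patterns $H,H',Z$,*
$$G(H\vee H')\ge G(H)+G(H')\qquad\text{and}\qquad G(H\parallel Z)\ge G(H).$$

*Proof.* Call a distribution $\mu$ on patterns *admissible* if it has full support and $\mathbb E_\mu\mathrm{cp}<\infty$. Fix an admissible $\omega$. The $D$-rules form a compact set in the product topology, and $\mathbb E_\omega G$ is continuous on it by dominated convergence. Let $f$ be a minimizer.

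Fix $Z$. Let $\mathcal C$ be the compact convex set of rules $f'$ that satisfy (S) and (U), and whose totals $G'$ satisfy, for all $H,H'$,
$$G'(H)\le G(H),\qquad G'(H)\le G(H\parallel Z),\qquad G'(H)+G'(H')\le G(H\vee H').\tag{5}$$
It suffices to find $f'\in\mathcal C$ with $G'\ge\mathrm{cp}$. Such an $f'$ is a $D$-rule with $G'\le G$. Minimality then forces $G'=G$, and (5) becomes the statement of the lemma.

We first prove an averaged version: *for every admissible $\mu$, some $f'\in\mathcal C$ has $\mathbb E_\mu G'\ge\mathbb E_\mu\mathrm{cp}$.*

**Random backgrounds.** Draw $H_1,H_2,\dots$ independently from $\mu$, and put $B_r=H_1\vee\dots\vee H_r$. Write $[B,H]=(B\vee H)\parallel Z$. Define a rule $f^r$, with totals $G^r$, by
$$f^r_H(i)=\mathbb E\,f_{[B_r,H]}(i)\qquad(i\in H).$$
It inherits (U) from $f$. Applying (S) to the vertex sets $H$ and $H\cup Z$ shows that it satisfies the first two inequalities of (5).

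Let $b_r=\mathbb E\,G(B_r\parallel Z)$. By (B), $r\,\mathbb E_\mu\mathrm{cp}\le b_r<\infty$. The $r+1$ draws in $B_{r+1}\parallel Z$ are exchangeable, and $Z$ pays between $0$ and $G(Z)$. Hence
$$\frac{b_{r+1}-G(Z)}{r+1}\le\mathbb E_\mu G^r\le\frac{b_{r+1}}{r+1}.\tag{6}$$

**Payments approach marginal costs.** Define
$$\sigma_r(H)=G^r(H)-\big(\mathbb E\,G([B_r,H])-b_r\big).$$
By (S), $\sigma_r(H)\ge0$. By (6),
$$\mathbb E_\mu\sigma_r\le\frac{b_{r+1}}{r+1}-b_{r+1}+b_r=r\Big(\frac{b_r}{r}-\frac{b_{r+1}}{r+1}\Big).$$
Therefore $\sum_{r\ge1}\mathbb E_\mu\sigma_r/r\le b_1$, so $\mathbb E_\mu\sigma_r\to0$ along a subsequence. Since $\mu$ has full support, $\sigma_r(H)\to0$ along it for every $H$.

Pass to a further subsequence on which $f^r$ converges to a rule $f'$. By (6) and dominated convergence, $\mathbb E_\mu G'\ge\mathbb E_\mu\mathrm{cp}$. To show $f'\in\mathcal C$, two conditions remain.

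**The limit satisfies (S).** Let $A\subseteq H$ be nonempty. Condition (S) for $f$ gives
$$f^r_H(H\setminus A)\ge\mathbb E\,G([B_r,H])-\mathbb E\,G([B_r,A]).$$
Subtracting from $G^r(H)$ yields $f^r_H(A)\le G^r(A)+\sigma_r(H)-\sigma_r(A)$. In the limit, this is (S) for $f'$.

**The limit satisfies the last inequality of (5).** Let $\psi(B)\in[0,G(H)]$ be the payment of $H$ in $[B,H]$. Let $K_r$ count the draws among $H_1,\dots,H_r$ that equal $H'$. By exchangeability,
$$\mathbb E\,\psi(B_{r-1}\vee H')=\mathbb E\Big[\psi(B_r)\frac{K_r}{r\mu(H')}\Big]=G^r(H)+o(1),$$
because $K_r/(r\mu(H'))\to1$ in $L^1$. The same holds with $H$ and $H'$ exchanged. So, up to $o(1)$, the sum $G^r(H)+G^r(H')$ is the expected payment of $H\vee H'$ in $[B_{r-1},H\vee H']$. By (S), this payment is at most $G(H\vee H')$. This proves the averaged version.

**From averages to every pattern.** Suppose that no $f'\in\mathcal C$ has $G'\ge\mathrm{cp}$. By compactness, there is a finite set $J$ of patterns such that no $f'\in\mathcal C$ has $G'\ge\mathrm{cp}$ on $J$. The vectors $(G'(H))_{H\in J}$ then form a compact convex set disjoint from $\{y\in\mathbb R^J:y\ge\mathrm{cp}\}$.

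Strict separation gives a distribution $\nu$ on $J$ and an $\eta>0$ with $\mathbb E_\nu(G'-\mathrm{cp})\le-\eta$ throughout $\mathcal C$. For $\theta\in(0,1)$, the distribution $\mu=(1-\theta)\nu+\theta\omega$ is admissible. Throughout $\mathcal C$ it satisfies
$$\mathbb E_\mu(G'-\mathrm{cp})\le-(1-\theta)\eta+\theta\,\mathbb E_\omega G.$$
This is negative for small $\theta$, contradicting the averaged version. ∎

### 6.3 The Shill Attack

A user's transaction of length $L$ lies on one of many parallel branches. While her branch is far ahead, she pays at least about $L$. When the other branches draw level, she pays almost nothing. We show that the shills which close the gap cost at most about $(D-1)L$ gas on average. Deterring the attack therefore requires $\alpha(D-1)\ge1$.

*Proof of Theorem 5.* Suppose that the theorem fails. Lemmas 2 and 3 then give a $D$-rule satisfying the inequalities of Lemma 3. Let
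$$\Delta=\sup_H\frac{G(H)}{\mathrm{cp}(H)}\in[1,D].$$
Fix $\varepsilon>0$ and integers $L,R,m\ge2$. Choose a pattern $W$ with $G(W)\ge(\Delta-\varepsilon)\,\mathrm{cp}(W)$. From now on, measure time and gas in units of $\mathrm{cp}(W)$.

**The blocks.** Let $X$ be a single vertex of length $L$. Let the branch $C_w$ be $X\vee W\vee\dots\vee W$, with $w$ copies of $W$. For $w\ge z\ge0$, let $T(w,z)$ consist of a *first* branch $C_w$ in parallel with $m-1$ copies of $C_z$. Write $G(w,z)$ for its total gas. By Lemma 3 and the definition of $\Delta$,
$$L+(\Delta-\varepsilon)w\le G(w,z)\le\Delta(L+w).\tag{7}$$
We track three payments in $T(w,z)$:

- $x(w,z)$ is paid by the copy of $X$ in the first branch;
- $p(w,z)$ is paid by one copy of $W$ in the first branch;
- $q(w,z)$ is paid in total by one copy of $W$ from each other branch.

The last two are defined for $z\ge1$. By symmetry, the choice of copies does not matter.

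**The user's saving.** Let $w>L$. Deleting the first $X$ from $T(w,w-L)$ leaves critical path $w$. By (S), the remaining vertices pay at most $\Delta w$, so (7) gives
$$x(w,w-L)\ge L-\varepsilon w.$$
In $T(w,w)$, the $m$ copies of $X$ pay equally. Together they have critical path $L$, so (S) gives
$$x(w,w)\le\Delta L/m.$$

**The shills' bill.** One copy of $W$ from each of the $m$ branches forms a pattern with critical path $1$. Hence $p(w,z)+q(w,z)\le\Delta$. For $w>z\ge1$, condition (S) also gives $G(w,z)-G(w-1,z)\le p(w,z)$. Thus
$$q(w,z)\le\Delta-\big(G(w,z)-G(w-1,z)\big).$$
Summing over $w=z+1,\dots,z+L$ and using (7),
$$\sum_{s=1}^Lq(z+s,z)\le\Delta L-G(z+L,z)+G(z,z)\le(\Delta-1)L+\varepsilon(z+L).\tag{8}$$

**Comparing the two.** Condition (U) gives $x(w,z-1)-x(w,z)\le\alpha\,q(w,z)$. Sum this over $z=w-L+1,\dots,w$. Using $q(w,w)\le\Delta$ and $q\ge0$, we get, for every $w>L$,
$$L-\varepsilon w-\frac{\Delta L}{m}\le\alpha\Delta+\alpha\sum_{s=1}^Lq(w,w-s).\tag{9}$$

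Now sum (9) over $w=L+1,\dots,L+R$. Each term $q(w,w-s)$ occurs once and has $z=w-s\in[1,L+R]$. Grouping the terms by $z$ and applying (8) yields
$$R\Big(L-\varepsilon(L+R)-\frac{\Delta L}{m}-\alpha\Delta\Big)\le\alpha(L+R)\big((\Delta-1)L+\varepsilon(2L+R)\big).$$

The number $\Delta$ does not depend on $\varepsilon$, $m$, $R$ or $L$. Let $\varepsilon\to0$ and $m\to\infty$, then divide by $R$ and let $R\to\infty$. This gives $L-\alpha\Delta\le\alpha(\Delta-1)L$. Dividing by $L$ and letting $L\to\infty$ gives $\Delta\ge1+1/\alpha$, which contradicts $\Delta\le D$. ∎

## 7 Conclusion and Discussions

For users with one real transaction, protecting a scheduler shill-proof GCM against user shills costs a factor of exactly $1+1/\alpha$ in the worst case over monotone makespan functions. This puts a number on the risk division of [17]. Under fluid execution with many cores, the optimal overcharge is $2$ for the scheduler-friendly division ($\alpha=1$) and $3$ for the Even-Steven division ($\alpha=\tfrac12$). It grows without bound as the division becomes user-friendly.

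**On Priority Fees.** Wadhwa et al. note that a shill may bid a much lower price than the transaction it helps. If transaction $i$ bids $\pi_i>0$, then $x\mapsto\varphi((\pi_ix_i)_i)$ is again a load function. Computing *fees* by the RU-GCM for this function preserves both properties, whatever the shills bid. The total fee then tracks the priority-weighted load.

**On Individual Fees and Burning.** The fee-based scheduler condition of [17] is written for a single honest transaction. We guarantee Definition 3, which concerns the total and so governs the scheduler's profit. A shill may still move gas from one honest transaction to another. Fee burning would allow Definition 3 to be relaxed, and Theorem 5 does not cover that relaxation. By Theorem 3, it can improve the fluid overcharge by at most a factor of $e$.

**On Computation.** We do not give a polynomial-time algorithm for the exact expectation in Definition 5. A single draw of $\xi$ gives nonnegative unbiased charges using $|T|+1$ evaluations of $\varphi$. This takes polynomial time for the load function in part 1 of Theorem 4. The guarantees then hold in expectation, provided that the draw is made after the block is fixed and cannot be biased.

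**Open Questions.** We have not determined the exact optimum for a fixed number of cores. Nor do we know whether the linear dependence on $k$ in Remark 1 is necessary. Our bounds give no guarantee independent of $k$, which the Set Inclusion property of [1] would require.
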